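# A SHORT PROOF OF THE APPROXIMATION THEOREM FOR LOWER-LEVEL DUALITY BASED PENALTY METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning the weights of norm regularizers is a bilevel problem, which can be made single-level by penalizing the lower-level duality gap. The theorem behind this method says that an $\epsilon$-optimal solution of the penalized problem has validation loss within $\mathcal O(\epsilon)$ of the bilevel optimum. Existing arguments pass through Lagrangian strong duality, growth of the lower-level objective, and a comparison of two penalty parameters. We prove the theorem from one identity, which writes the penalty as a sum of three nonnegative terms, and one use of the arithmetic–geometric mean inequality. The resulting bound is two-sided, explicit, and valid for every positive penalty parameter. Neither loss needs to be smooth.

## 1 INTRODUCTION

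A regularized learning model is fitted by solving

$$\min_{\mathbf x\in\mathbb R^n}\ l(\mathbf x)+\sum_{i=1}^m\lambda_iR_i(\mathbf x), \tag{1}$$

where $l:\mathbb R^n\to\mathbb R$ is the training loss, the $R_i$ are norms, and $\boldsymbol\lambda\ge 0$ collects the hyperparameters. Choosing $\boldsymbol\lambda$ to minimize a validation loss $L:\mathbb R^n\to\mathbb R$ gives the bilevel problem

$$\min_{\mathbf x,\ \boldsymbol\lambda\ge0}\ L(\mathbf x)\quad\text{s.t.}\quad \mathbf x\text{ solves (1)}. \tag{2}$$

The paper *Lower-Level Duality Based Penalty Methods for Hyperparameter Optimization* (Anonymous), cited below as LDPM, replaces the constraint in (2) by $\beta$ times a duality gap. Its Theorem 2.9 justifies this replacement: $\epsilon$-optimal solutions of the penalized problem satisfy $|L(\mathbf x)-L(\mathbf x^*)|=\mathcal O(\epsilon)$, where $\mathbf x^*$ is optimal for (2). This is the theorem we reprove.

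### 1.1 MAIN CONTRIBUTIONS

We start from a solution of the dual of (1), which exists by compactness, and expand the penalty around it. The resulting identity produces the solution of (1), shows that the penalty vanishes there, and shows that it grows quadratically away from it. The theorem follows in three displayed lines. The whole argument is in Appendix A. It invokes no strong duality theorem, constraint qualification or subdifferential sum rule, and it introduces no relaxed problem.

The proof covers the full range of $\beta$ used in LDPM and drops its smoothness and solvability assumptions. For completeness, Section 3 also derives the two algorithmic theorems in the main text of LDPM. The descent arguments there are standard, and our only addition is to remove a lower-boundedness hypothesis.

### 1.2 RELATED WORK

**Lower-level Duality.** The reformulation of (2) by conjugate functions is due to Chen et al. (2024a), who split the variable and apply Lagrangian strong duality. LDPM penalizes this reformulation. It obtains a point of zero penalty from KKT multipliers, and quadratic growth from the lower-level value function and Karimi et al. (2016). Our ingredients are classical. For differentiability of the conjugate of a strongly convex function, see Beck (2017) or Zhou (2018). For smooth dual problems over compact sets, their gaps, and the recovery of primal points by gradients of conjugates, see Bach (2015).

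**Penalty Methods for Bilevel Optimization.** Shen & Chen (2023) bound the penalized objective from below at an auxiliary parameter $\beta^*$. Comparing $\beta$ with $\beta^*$ then bounds the penalty at approximate solutions. LDPM follows this argument, although the proof of its Theorem 2.9 ends with only the upper estimate $L(\mathbf x)-L(\mathbf x^*)\le\epsilon$. The further step from a small penalty to a lower estimate appears in Chen et al. (2024b, Theorems 2.5 and 2.6) for simple bilevel problems. Combining these steps with the duality arguments above gives the shortest earlier complete proof that we know. Our last step uses the same completion of a square as Shen & Chen, but applies it directly to the validation error.

For simple bilevel problems, Song et al. (2026, Theorems 4 and 5) obtain two-sided bounds with sharp exponents by studying subgradients of a value function. The order $1/\beta$ is therefore not new. Our contribution is the shorter proof for the duality penalty.

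## 2 PENALIZATION FRAMEWORK

We first recall the penalized problem and then state its relation to (2). Throughout, $\|\cdot\|$ is the Euclidean norm.

### 2.1 THE PENALTY BASED ON LOWER-LEVEL DUALITY

Let $B_i$ be the unit ball of the norm dual to $R_i$. It is compact and convex, and

$$R_i(\mathbf x)=\max_{\boldsymbol\tau\in B_i}\langle\boldsymbol\tau,\mathbf x\rangle. \tag{3}$$

We use nothing else about $R_i$, so seminorms such as the group lasso terms are also covered. Write $R=(R_1,\dots,R_m)$, and set

$$l^*(\mathbf v)=\sup_{\mathbf x}\{\langle\mathbf v,\mathbf x\rangle-l(\mathbf x)\},\qquad q(\boldsymbol\rho)=l^*\Big(-\sum_{i=1}^m\boldsymbol\rho_i\Big).$$

For $\mathbf z=(\mathbf x,\boldsymbol\lambda,\boldsymbol\rho,\mathbf r)$, the penalty and feasible set of LDPM are

$$p(\mathbf z)=l(\mathbf x)+q(\boldsymbol\rho)+\sum_{i=1}^m\lambda_ir_i,\qquad 
\mathcal Z=\{\mathbf z:\ R_i(\mathbf x)\le r_i,\ \lambda_i\ge0,\ \boldsymbol\rho_i\in\lambda_iB_i\ \text{ for all }i\}.$$

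The last two conditions express the dual norm constraint $\|\boldsymbol\rho_i\|_*\le\lambda_i$. The penalized problem is

$$\min_{\mathbf z\in\mathcal Z}\ F(\mathbf z):=L(\mathbf x)+\beta p(\mathbf z). \tag{4}$$

A point $\mathbf z\in\mathcal Z$ is *$\epsilon$-optimal* if $F(\mathbf z)\le F(\mathbf z')+\epsilon$ for every $\mathbf z'\in\mathcal Z$.

### 2.2 RELATION BETWEEN THE PENALIZED AND PRIMAL PROBLEMS

Let $L^*$ be the optimal value of (2). We take it to be finite, but it need not be attained.

**Assumption 2.1.** The validation loss $L$ is Lipschitz with constant $L_0$.

**Assumption 2.2.** The training loss $l$ is strongly convex with modulus $1/\alpha$, where $\alpha>0$.

**Lemma 2.3.** *Under Assumption 2.2, problem (1) has a unique solution $\mathbf x_{\boldsymbol\lambda}$ for each $\boldsymbol\lambda\ge0$, and:*

*(a) $p$ vanishes at some point of $\mathcal Z$ whose first two components are $(\mathbf x_{\boldsymbol\lambda},\boldsymbol\lambda)$;*

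*(b) $p(\mathbf z)\ge\frac1{2\alpha}\|\mathbf x-\mathbf x_{\boldsymbol\lambda}\|^2$ for every $\mathbf z=(\mathbf x,\boldsymbol\lambda,\boldsymbol\rho,\mathbf r)\in\mathcal Z$.*

**Theorem 2.4.** *Let Assumptions 2.1 and 2.2 hold. For every $\beta>0$ and $\epsilon\ge0$, each $\epsilon$-optimal solution $(\mathbf x,\boldsymbol\lambda,\boldsymbol\rho,\mathbf r)$ of (4) satisfies*

$$-\epsilon\ \le\ L^*-L(\mathbf x)\ \le\ \epsilon+\frac{2\alpha L_0^2}{\beta}. \tag{5}$$

*In particular, if $\epsilon>0$ and $\beta\ge\alpha L_0^2/(8\epsilon)$, then $|L(\mathbf x)-L^*|\le17\epsilon$.*

The last assertion is Theorem 2.9 of LDPM with an explicit constant. The statement there leaves the condition on $\beta$ implicit, and its proof takes $\beta>\alpha L_0^2/(8\epsilon)$ from Proposition 2.8 of that paper. By (5), any threshold of order $1/\epsilon$ works.

**Remark 2.5.** A condition of this order is necessary, as a variant of the example of Song et al. (2026, Theorem 5) shows. Take $n=m=1$, $l(x)=x^2/(2\alpha)$, $R_1(x)=|x|$ and $L(x)=-L_0x$. Then $x_\lambda=0$ for all $\lambda\ge0$, so $L^*=0$, while

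$$F=-L_0x+\beta\Big(\frac{x^2}{2\alpha}+\frac{\alpha\rho^2}{2}+\lambda r\Big).$$

The point $x=r=\alpha L_0/\beta$, $\lambda=\rho=0$ solves (4) exactly and has $L^*-L(x)=\alpha L_0^2/\beta$. An error bound $C\epsilon$ therefore forces $\beta\ge\alpha L_0^2/(C\epsilon)$.

Lemma 2.3 and Theorem 2.4 are proved in Appendix A.

## 3 SOLVING THE PENALTY FORMULATIONS

This section is not needed for Theorem 2.4. The convergence proofs in LDPM assume that $L$ and $p$ are bounded below. We use instead the following consequence of Lemma 2.3(b), which is the estimate of Shen & Chen (2023) in our setting. For $\mathbf z\in\mathcal Z$ and $d=\|\mathbf x-\mathbf x_{\boldsymbol\lambda}\|$,

$$F(\mathbf z)\ \ge\ L^*-L_0d+\frac{\beta d^2}{2\alpha}\ \ge\ L^*-\frac{\alpha L_0^2}{2\beta}=:\underline F. \tag{6}$$

Assumptions 2.1 and 2.2 remain in force. We write $N_{\mathcal C}$ and $\mathcal I_{\mathcal C}$ for the normal cone and indicator function of a closed convex set $\mathcal C$.

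### 3.1 SINGLE REGULARIZATION TERM

For $m=1$, Algorithm 1 of LDPM starts at $\mathbf z^0\in\mathcal Z$ and iterates $\mathbf z^{k+1}=\operatorname{proj}_{\mathcal Z}(\mathbf z^k-\eta\nabla F(\mathbf z^k))$.

**Theorem 3.1** (cf. LDPM, Theorem 3.6). *If $\nabla F$ is $l_p$-Lipschitz and $0<\eta<2/l_p$, then every limit point $\bar{\mathbf z}$ of the iterates satisfies $-\nabla F(\bar{\mathbf z})\in N_{\mathcal Z}(\bar{\mathbf z})$.*

### 3.2 DOUBLE REGULARIZATION TERMS

For $m=2$, obtain $\mathcal C_1$ from $\mathcal Z$ by dropping the constraint $R_2(\mathbf x)\le r_2$, and $\mathcal C_2$ by dropping $R_1(\mathbf x)\le r_1$. With $G=F+\mathcal I_{\mathcal C_1}$, problem (4) asks to minimize $G(\mathbf z)$ subject to $\mathbf z=\mathbf u\in\mathcal C_2$. For $\gamma>0$ and $t\ge0$, put

$$\mathcal L(\mathbf z,\mathbf u,\boldsymbol\mu)=G(\mathbf z)+\langle\boldsymbol\mu,\mathbf u-\mathbf z\rangle+\frac\gamma2\|\mathbf u-\mathbf z\|^2,\qquad Q_k(\mathbf z)=\mathcal L(\mathbf z,\mathbf u^k,\boldsymbol\mu^k)+\frac t2\|\mathbf z-\mathbf z^k\|^2.$$

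Starting at $\mathbf z^0=\mathbf u^0\in\mathcal Z$, Algorithm 2 of LDPM repeats three steps:

1. Find $\mathbf z^{k+1}\in\mathcal C_1$ with $\operatorname{dist}(0,\partial Q_k(\mathbf z^{k+1}))\le\epsilon_k$.
2. Set $\mathbf u^{k+1}=\arg\min_{\mathbf u\in\mathcal C_2}\mathcal L(\mathbf z^{k+1},\mathbf u,\boldsymbol\mu^k)$.
3. Set $\boldsymbol\mu^{k+1}=\boldsymbol\mu^k+\gamma(\mathbf u^{k+1}-\mathbf z^{k+1})$.

The accuracy criterion in step 1 and the following conditions are those used in the analysis of LDPM.

**Assumption 3.2.** The functions $Q_k$ are $\kappa$-strongly convex for some $\kappa>0$, the multipliers $\boldsymbol\mu^k$ are bounded, and both $\sum_k\epsilon_k$ and $\sum_k\|\boldsymbol\mu^{k+1}-\boldsymbol\mu^k\|^2$ are finite.

In particular, $G$ is a convex function minus a quadratic, and $\partial G$ denotes the subdifferential of the former minus the gradient of the latter.

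**Theorem 3.3** (cf. LDPM, Theorem 3.11). *Under Assumption 3.2, one of the first $\mathcal O(1/\epsilon^2)$ iterates is an $\epsilon$-KKT point, meaning that*

$$\operatorname{dist}(\boldsymbol\mu^k,\partial G(\mathbf z^k))\le\epsilon,\qquad -\boldsymbol\mu^k\in N_{\mathcal C_2}(\mathbf u^k),\qquad\|\mathbf u^k-\mathbf z^k\|\le\epsilon.$$

Removing the lower-boundedness hypothesis matters here: $r_2$ is free on $\mathcal C_1$, so $p$ is unbounded below on that set. Both proofs are in Appendix B.

## 4 CONCLUSIONS

Expanding the duality penalty around a dual solution gives, in a single identity, everything needed to compare the penalized and bilevel problems. For a Lipschitz validation loss and a strongly convex training loss, the error is at most $\epsilon+2\alpha L_0^2/\beta$. The coefficient of $1/\beta$ is optimal up to a factor of two.

## REFERENCES

Anonymous. Lower-level duality based penalty methods for hyperparameter optimization. Manuscript under double-blind review.

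Francis Bach. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 25(1):115–129, 2015.

Amir Beck. *First-Order Methods in Optimization*. SIAM, 2017.

He Chen, Haochen Xu, Rujun Jiang, and Anthony Man-Cho So. Lower-level duality based reformulation and majorization minimization algorithm for hyperparameter optimization. In *AISTATS*, PMLR 238:784–792, 2024a.

Pengyu Chen, Xu Shi, Rujun Jiang, and Jiulin Wang. Penalty-based methods for simple bilevel optimization under Hölderian error bounds. arXiv:2402.02155, 2024b.

Hamed Karimi, Julie Nutini, and Mark Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, pp. 795–811, 2016.

Zhouchen Lin, Huan Li, and Cong Fang. *Alternating Direction Method of Multipliers for Machine Learning*. Springer, 2022.

Han Shen and Tianyi Chen. On penalty-based bilevel gradient descent method. In *ICML*, pp. 30992–31015, 2023. Extended version with Quan Xiao, arXiv:2302.05185.

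Weizheng Song, Xu Shi, and Rujun Jiang. Sharp regularization bounds for simple bilevel optimization: A value function approach. arXiv:2612.28016, 2026.

Xingyu Zhou. On the Fenchel duality between strong convexity and Lipschitz continuous gradient. arXiv:1803.06573, 2018.

## A PROOFS FOR SECTION 2

We use one textbook fact and include its proof. For $\mathbf s\in\mathbb R^n$, the strongly convex function $h=l+\langle\mathbf s,\cdot\rangle$ is continuous and coercive. Its minimizer $\mathbf y$ satisfies

$$h(\mathbf y)=-l^*(-\mathbf s),\qquad h(\mathbf x)-h(\mathbf y)\ge\frac{\|\mathbf x-\mathbf y\|^2}{2\alpha},\qquad\nabla l^*(-\mathbf s)=\mathbf y. \tag{7}$$

The first relation is the definition of $l^*$. For the second, strong convexity and minimality give $h(\mathbf y)\le\theta h(\mathbf x)+(1-\theta)h(\mathbf y)-\frac{\theta(1-\theta)}{2\alpha}\|\mathbf x-\mathbf y\|^2$ for $0<\theta<1$. Subtract $h(\mathbf y)$, divide by $\theta$, and let $\theta\downarrow0$. The third follows from the first two, since

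$$l^*(\mathbf w-\mathbf s)-l^*(-\mathbf s)-\langle\mathbf w,\mathbf y\rangle=\sup_{\mathbf x}\{\langle\mathbf w,\mathbf x-\mathbf y\rangle-h(\mathbf x)+h(\mathbf y)\}\in\Big[0,\frac\alpha2\|\mathbf w\|^2\Big].$$

### A.1 PROOF OF LEMMA 2.3

*Proof.* Fix $\boldsymbol\lambda\ge0$. Let $\boldsymbol\sigma$ minimize the differentiable function $q$ over the compact convex set $\prod_i\lambda_iB_i$, and take $h$ and $\mathbf y$ as in (7) with $\mathbf s=\sum_i\boldsymbol\sigma_i$. Each block of $\nabla q(\boldsymbol\sigma)$ equals $-\mathbf y$. Moving $\boldsymbol\sigma_i$ toward any $\boldsymbol\tau\in\lambda_iB_i$ cannot decrease $q$, so $\langle\boldsymbol\tau-\boldsymbol\sigma_i,\mathbf y\rangle\le0$. By (3), this says that

$$\langle\boldsymbol\sigma_i,\mathbf y\rangle=\lambda_iR_i(\mathbf y). \tag{8}$$

Since $h(\mathbf y)+q(\boldsymbol\sigma)=0$, we have the identity

$$\boxed{\,p(\mathbf x,\boldsymbol\lambda,\boldsymbol\rho,\mathbf r)=\big[h(\mathbf x)-h(\mathbf y)\big]+\big[q(\boldsymbol\rho)-q(\boldsymbol\sigma)\big]+\sum_i\big[\lambda_ir_i-\langle\boldsymbol\sigma_i,\mathbf x\rangle\big].} \tag{9}$$

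At a feasible point, the first term is at least $\|\mathbf x-\mathbf y\|^2/(2\alpha)$ by (7). The second is nonnegative by the choice of $\boldsymbol\sigma$. The third is nonnegative because $\langle\boldsymbol\sigma_i,\mathbf x\rangle\le\lambda_iR_i(\mathbf x)\le\lambda_ir_i$. By (8), all three vanish at the feasible point $(\mathbf y,\boldsymbol\lambda,\boldsymbol\sigma,R(\mathbf y))$.

In particular, $\mathbf y$ is the unique minimizer of $\mathbf x\mapsto p(\mathbf x,\boldsymbol\lambda,\boldsymbol\sigma,R(\mathbf x))$. This function is the objective of (1) plus the constant $q(\boldsymbol\sigma)$. Hence $\mathbf y=\mathbf x_{\boldsymbol\lambda}$, and (a) and (b) follow. □

### A.2 PROOF OF THEOREM 2.4

*Proof.* Let $\mathbf z$ be $\epsilon$-optimal, and put $D=L^*-L(\mathbf x)$ and $d=\|\mathbf x-\mathbf x_{\boldsymbol\lambda}\|$. Since $(\mathbf x_{\boldsymbol\lambda},\boldsymbol\lambda)$ is feasible for (2),

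$$D\le L(\mathbf x_{\boldsymbol\lambda})-L(\mathbf x)\le L_0d.$$

Lemma 2.3(a) gives $\inf_{\mathcal Z}F\le L^*$, so $F(\mathbf z)\le L^*+\epsilon$. With Lemma 2.3(b), this yields

$$0\le\frac{\beta d^2}{2\alpha}\le\beta p(\mathbf z)\le D+\epsilon,$$

which proves the left inequality in (5). By the arithmetic–geometric mean inequality,

$$2D\ \le\ 2L_0d\ \le\ \frac{\beta d^2}{2\alpha}+\frac{2\alpha L_0^2}{\beta}\ \le\ D+\epsilon+\frac{2\alpha L_0^2}{\beta}.$$

Subtracting $D$ proves the right inequality. Finally, $\beta\ge\alpha L_0^2/(8\epsilon)$ gives $2\alpha L_0^2/\beta\le16\epsilon$. □

## B PROOFS FOR SECTION 3

Write $\Delta^k=\mathbf z^{k+1}-\mathbf z^k$. The descent estimates below are the usual ones (Beck, 2017; Lin et al., 2022), which LDPM also uses.

### B.1 PROOF OF THEOREM 3.1

*Proof.* The projection inequality gives $\langle\nabla F(\mathbf z^k),\Delta^k\rangle\le-\|\Delta^k\|^2/\eta$. By smoothness,

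$$F(\mathbf z^{k+1})\le F(\mathbf z^k)-\Big(\frac1\eta-\frac{l_p}2\Big)\|\Delta^k\|^2.$$

Thus $\Delta^k\to0$ by (6). By continuity, every limit point satisfies $\bar{\mathbf z}=\operatorname{proj}_{\mathcal Z}(\bar{\mathbf z}-\eta\nabla F(\bar{\mathbf z}))$, which is the asserted inclusion. □

### B.2 PROOF OF THEOREM 3.3

*Proof.* Put $\mathbf e^k=\mathbf u^k-\mathbf z^k$, $\mathcal L_k=\mathcal L(\mathbf z^k,\mathbf u^k,\boldsymbol\mu^k)$ and $S_K=\sum_{k<K}\|\Delta^k\|^2$. By step 3 and Assumption 3.2, both $\|\mathbf e^k\|$ and $\epsilon_k$ are square summable.

By strong convexity, step 1 increases $\mathcal L$ by at most $\epsilon_k\|\Delta^k\|-\frac\kappa2\|\Delta^k\|^2$. Step 2 does not increase it, and step 3 adds $\gamma\|\mathbf e^{k+1}\|^2$. Therefore

$$\mathcal L_{k+1}\le\mathcal L_k-\frac\kappa4\|\Delta^k\|^2+\frac{\epsilon_k^2}{\kappa}+\gamma\|\mathbf e^{k+1}\|^2.$$

Summing, and using $\mathcal L_K\ge F(\mathbf z^K)-\|\boldsymbol\mu^K\|^2/(2\gamma)$, we find a constant $M$ with

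$$F(\mathbf z^K)+\frac\kappa4S_K\le M\quad\text{for all }K. \tag{10}$$

Let $c$ be a Lipschitz constant of $\mathbf z\mapsto R_2(\mathbf x)-r_2$. This function is nonpositive at $\mathbf u^K$, so adding $c\|\mathbf e^K\|$ to the $r_2$-component of $\mathbf z^K$ gives a point of $\mathcal Z$. By (6) and Cauchy–Schwarz,

$$F(\mathbf z^K)\ge\underline F-\beta c\lambda_2^K\|\mathbf e^K\|,\qquad 0\le\lambda_2^K\le\lambda_2^0+\sqrt{KS_K}.$$

Square summability implies $\|\mathbf e^K\|\le K^{-1/2}$ for infinitely many $K\ge1$. For these $K$, (10) gives

$$\frac\kappa4S_K\le M-\underline F+\beta c\big(\lambda_2^0+\sqrt{S_K}\big).$$

Since $S_K$ is nondecreasing, it follows that $\sum_k\|\Delta^k\|^2<\infty$.

Steps 2 and 3 give $-\boldsymbol\mu^{k+1}\in N_{\mathcal C_2}(\mathbf u^{k+1})$. Also,

$$\partial Q_k(\mathbf z^{k+1})=\partial G(\mathbf z^{k+1})-\boldsymbol\mu^{k+1}+\gamma(\mathbf e^{k+1}-\mathbf e^k)+(\gamma+t)\Delta^k.$$

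By step 1, the residuals $\omega_k=\operatorname{dist}(\boldsymbol\mu^k,\partial G(\mathbf z^k))+\|\mathbf e^k\|$, $k\ge1$, are therefore square summable. Hence $\min_{1\le k\le K}\omega_k=\mathcal O(K^{-1/2})$, as required. □
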